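# Rates of Convergence for Sparse Variational Deep Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse variational inference can approximate a Gaussian process posterior to vanishing KL divergence in time nearly linear in the number of observations $N$. We prove that this remains true for deep Gaussian processes, although their posteriors are not Gaussian. Consider any fixed depth, squared exponential kernels, $d$-dimensional inputs, hidden layers of width at least $2d+1$, and outputs drawn from the model. An explicit variational distribution with polylogarithmically many inducing points then converges in KL divergence to the joint posterior of all the layers, and can be sampled in time $O(N\,\mathrm{polylog}\,N)$. The reason is that $N$ observations carry only $(\log\log N)^{O(1)}$ nats about the hidden layers. The width condition in this information bound is sharp: one hidden layer of width at most $2d$ raises the information to order at least $\log N$ with positive probability.

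## 1 Introduction

A deep Gaussian process (GP) is a composition of functions with independent GP priors [Damianou & Lawrence, 2013]. It is usually fitted by extending the inducing point approximation of Titsias [2009] to every layer. The cost of one training step is well understood. The cost of getting close to the posterior is not.

For one layer, Burt et al. [2019; 2020] answered this second question. With a squared exponential (SE) kernel, polylogarithmically many inducing points send the KL divergence to zero, so accurate inference takes nearly linear time. Their analysis relies on conjugacy, which gives the best distribution over the inducing variables in closed form.

With hidden layers, finding that distribution is the main difficulty. Many compositions explain the same data, and the layers are strongly dependent under the posterior. Even in polylogarithmic dimension, a search at the resolution $N^{-1/2}$ of the data takes superpolynomial time. To our knowledge, no method has been proved to approximate the posterior of a deep GP of fixed width in polynomial time.

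We show that such a search is unnecessary. A sufficiently wide stack of hidden layers embeds a complex neighbourhood of the input domain. A small change to the hidden layers can therefore be rewritten as a small change of coordinates in the last hidden space, which the prior of the output layer absorbs. Once the output layer is integrated out, the data can distinguish only $N^{o(1)}$ configurations of the hidden layers. That many draws from the prior are enough to represent the posterior.

**Main results.** Fix an architecture whose hidden widths are all at least $2d+1$. For arbitrary inputs in a cube and outputs drawn from the model, we construct a sparse variational distribution $Q$ such that, with probability at least $1-\delta$,

$$\mathrm{KL}(Q\,\|\,\hat P)\le \frac{1}{\delta(\log N)^{c}}$$

for large $N$, where $\hat P$ is the posterior over all layers (Theorem 3). It uses $M=\mathrm{polylog}\,N$ inducing points per layer. After one $O(NM^2)$ pass over the data, each draw costs $N^{o(1)}$. The result rests on the information bound of Theorem 1. Theorem 2 shows that this bound fails as soon as one hidden width is at most $2d$.

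## 2 Background and notation

### 2.1 Deep Gaussian process regression

The inputs $X=(x_1,\dots,x_N)$ lie in $\mathcal X=[-b,b]^d$. There are $m\ge1$ hidden layers, of widths $W_1,\dots,W_m$, and $W_0=d$. Let $k(w,w')=e^{-|w-w'|^2/2}$.

The layer $f_\ell:\mathbb R^{W_{\ell-1}}\to\mathbb R^{W_\ell}$ has a fixed linear mean $w\mapsto A_\ell w$, possibly zero, and independent GP coordinates with covariance $v_\ell k$, where $v_\ell>0$. The scalar output layer is $g\sim\mathcal{GP}(0,vk)$, with $v>0$. All layers are independent. Lengthscales can be absorbed into $b$, $A_\ell$ and $v_\ell$. The model is

$$h_\ell=f_\ell\circ\dots\circ f_1,\qquad h=h_m,\qquad F=g\circ h,\qquad \mathbf y\sim\mathcal N(F(X),\sigma^2I),$$

with $h_0$ the identity. We write $\pi$ for the prior and always condition on $X$. Integrating out $g$ gives

$$p(\mathbf y\mid h)=\mathcal N(\mathbf y;0,\Sigma_h),\qquad \Sigma_h=\big[vk(h(x_i),h(x_j))\big]_{ij}+\sigma^2I.$$

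The density of the posterior of the hidden layers with respect to their prior is

$$r(h,\mathbf y)=p(\mathbf y\mid h)/p(\mathbf y).$$

When $(h,\mathbf y)$ is drawn from the model, $\log r$ is the information that the outputs carry about the hidden layers.

Constants $c,C>0$ depend only on the model and may change from line to line. They never depend on $N$ or on the inputs.

### 2.2 Sparse variational inference

We choose $M$ inducing inputs $Z\subset\mathcal X$ and pass them through the layers, as in Ustyuzhaninov et al. [2020] and Ober & Aitchison [2021]:

$$u_0=Z,\qquad u_\ell=f_\ell(u_{\ell-1}),\qquad U=(u_1,\dots,u_m),\qquad u=g(u_m)=F(Z).$$

A sparse variational distribution has the form $Q=q(U,u)\,\pi(\,\cdot\mid U,u)$. Given $(U,u)$, the layers are independent GPs, each conditioned on $M$ values. As for one layer,

$$\mathrm{KL}(Q\|\hat P)=\log p(\mathbf y)-\mathbb E_Q\log\mathcal N(\mathbf y;F(X),\sigma^2I)+\mathrm{KL}(Q\|\pi).\tag{1}$$

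### 2.3 Importance-weighted lower bounds

Let $\alpha$ be a positive weight function. Draw $U^1,\dots,U^S$ independently from $\pi$, and let $\hat\alpha$ be their average weight. Select one draw with probability proportional to its weight, and call its law $q$. Then

$$\frac{dq}{d\pi}\le S,\qquad \mathbb E_q\log\alpha-\mathrm{KL}(q\|\pi)\ge\mathbb E\log\hat\alpha\tag{2}$$

[Burda et al., 2016; Cremer et al., 2017; Domke & Sheldon, 2018]. Indeed, $dq/d\pi$ is the conditional mean of $\alpha(U^1)/\hat\alpha$ given $U^1$. The second claim follows from Jensen's inequality for $x\log x$ and the symmetry of the draws.

### 2.4 Analytic properties of the layers

For complex vectors we write $w\cdot w'=\sum_jw_jw'_j$ and $\langle w,w'\rangle=w\cdot\bar w'$. The SE kernel has the features

$$\phi_a(w)=w^ae^{-w\cdot w/2}/\sqrt{a!},\qquad \Phi(w)=(\phi_a(w))_a\in\ell^2,$$

indexed by multi-indices $a$ [Bargmann, 1961; Steinwart et al., 2006]. With $G(w)=e^{|\operatorname{Im}w|^2}$,

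$$\sum_{|a|=j}|\phi_a(w)|^2=G(w)^2\,e^{-|w|^2}\frac{|w|^{2j}}{j!},\qquad \|\Phi(w)\|=G(w).\tag{3}$$

Thus $f_\ell(w)=A_\ell w+\sqrt{v_\ell}\sum_a\xi_a\phi_a(w)$ is an entire function, where the $\xi_a$ are independent standard normal vectors in $\mathbb R^{W_\ell}$.

Throughout, $\lambda$ is a parameter exceeding a sufficiently large constant $\lambda_0$, and $R=e^\lambda$. **We write $x\lesssim y$ to mean $x\le\lambda^Cy$**, with $C$ independent of $\lambda$.

Let $\mathcal E_\ell$ be the event that $|\xi_a|\le\lambda(1+|a|)$ for every $a$ in layer $\ell$. It fails with probability at most $Ce^{-\lambda^2/4}$. On $\mathcal E_\ell$, Cauchy–Schwarz and the moments of the Poisson weights in (3) give

$$|f_\ell(w)|\le C\lambda(1+|w|)^CG(w).\tag{4}$$

The function $G$ varies by a bounded factor on the ball of radius $1/(1+|w|)$ about $w$. By Cauchy's estimate, (4) therefore also holds for derivatives of any fixed order, and $\|\Phi'(w)\|\le C(1+|w|)G(w)$.

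## 3 Bounds on the information in the hidden layers

This section bounds $r$. The bound controls the number of draws that the approximation of Section 4 needs.

### 3.1 Wide hidden layers are embeddings

A generic map from $d$ dimensions into $2d+1$ dimensions is injective. We need a quantitative version of this fact inside the complex region

$$\Omega_0=\{z\in\mathbb C^d:|\operatorname{Re}z|<\lambda^3/4,\ |\operatorname{Im}z|<\lambda\}.$$

**Lemma 1.** *Suppose $W_\ell\ge2d+1$ for $1\le\ell\le m$. With probability at least $1-C/\lambda$, the events $\mathcal E_1,\dots,\mathcal E_m$ hold, and there are an open set $\Omega$ with $\mathcal X\subset\Omega\subset\Omega_0$ and a radius $\rho=\lambda^{-C}$ such that, for all $z,\zeta\in\Omega$:*

*(a) $|h_\ell(z)|\lesssim1$ for $\ell<m$, and $|h|\lesssim1$ on $\mathcal X$;*

*(b) $|h(z')|\lesssim1+|h(z)|$ whenever $|z'-z|\le\rho$;*

*(c) $|h(z)-h(\zeta)|\gtrsim(1+|h(z)|)\,|z-\zeta|$;*

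*(d) if $|h(z)|\le R^3$ and $|\operatorname{Re}z|\le\lambda^3/6$, the ball of radius $\rho$ about $z$ lies in $\Omega$.*

The proof is in Appendix A. We call hidden layers with these properties *regular*.

### 3.2 The output layer absorbs small perturbations

For regular hidden layers, a holomorphic function of the input is almost exactly a function of the hidden representation.

**Lemma 2.** *Let the hidden layers be regular, and let $\varphi$ be holomorphic on $\Omega$ with $|\varphi|\le1$. There is an entire function $V$ on $\mathbb C^{W_m}$ such that*

$$\sup_{|w|\le R}|V(w)|\le e^{\lambda^C},\qquad \sup_{\mathcal X}|\varphi-V\circ h|\le e^{-R^2/4}.$$

The two bounds are on very different scales. At $\lambda=\log\log N$, the error is smaller than every power of $1/N$, while $V$ has size only $\exp((\log\log N)^C)$. The proof, in Appendix B, iterates an approximate reproducing formula on $h(\Omega)$. Applying the lemma to the difference of two hidden maps gives the following result, proved in Appendix C.

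**Lemma 3.** *There is a constant $C_1$ with the following property. Suppose $R\ge\log N$, the hidden layers defining $h$ are regular, and another hidden map $\tilde h$ satisfies $\sup_\Omega|\tilde h-h|\le\exp(-\lambda^{C_1})$. Then*

$$\mathrm{TV}\big(p(\cdot\mid h),\,p(\cdot\mid\tilde h)\big)\le1/R.$$

### 3.3 An a priori bound for wide layers

**Theorem 1.** *Suppose $W_\ell\ge2d+1$ for $1\le\ell\le m$. Let $N\ge3$, let the inputs be any points of $\mathcal X$, and draw $(h,\mathbf y)$ from the model. For every $\lambda\ge\max(\lambda_0,\log\log N)$, with probability at least $1-C/\lambda$,*

$$\log r(h,\mathbf y)\le\lambda^C.$$

*Proof.* Let $n_0$ be a large power of $\lambda$. Partition the regular hidden layers into cells by rounding all coefficients $\xi_a$ with $|a|\le n_0$ to a grid of mesh $e^{-n_0}$. The events $\mathcal E_\ell$ bound these coefficients, so the number of cells is $K\le e^{\lambda^C}$.

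Take two members $(f_\ell)$ and $(\tilde f_\ell)$ of one cell. Fix a radius $\rho_1\lesssim1$ that exceeds the bounds in Lemma 1(a) by at least one. By (3), for $|w|\le\rho_1$,

$$\sum_{|a|=j}|\phi_a(w)|\le(1+j)^Ce^{\rho_1^2/2}\rho_1^j/\sqrt{j!}.$$

Use the rounding for $j\le n_0$ and the events $\mathcal E_\ell$ for $j>n_0$. If $n_0$ is a large enough power of $\lambda$, this gives $|f_\ell-\tilde f_\ell|\le e^{-n_0/2}$ on the ball $|w|\le\rho_1$.

By (4), $f_\ell$ is $e^{\lambda^C}$-Lipschitz on this ball, with $C$ independent of $n_0$. Induction over the layers gives $|h-\tilde h|\le e^{\lambda^C-n_0/2}$ on $\Omega$. We choose $n_0$ so that Lemma 3 applies.

Let $\pi_j$ be the prior mass of cell $j$, and let $p_j$ be the density of $\mathbf y$ given that cell. For $h$ in cell $j$, convexity gives $\mathrm{TV}(p(\cdot\mid h),p_j)\le1/R$. Hence $p(\mathbf y\mid h)\le2p_j(\mathbf y)$, except with conditional probability $2/R$. The cells with $\pi_j<1/(\lambda K)$ have total mass at most $1/\lambda$. Since $p(\mathbf y)\ge\pi_jp_j(\mathbf y)$, we obtain $r\le2\lambda K$ with probability at least $1-C/\lambda$. ∎

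### 3.4 Narrow layers

The width condition in Theorem 1 cannot be weakened.

**Theorem 2.** *Suppose $W_\ell\le2d$ for some $1\le\ell\le m$, and the inputs are i.i.d. with a density bounded below on $\mathcal X$. Then, for some $c>0$,*

$$\liminf_{N\to\infty}\ \mathbb P\big(\log r(h,\mathbf y)\ge c\log N\big)>0.$$

A narrow layer sends two distant inputs to the same point with positive probability. The function $F$ must then agree at those inputs, and the data can check this to polynomial accuracy. Appendix D gives the proof.

## 4 Bounds for inducing points

### 4.1 Selecting the inducing points

Let $Z$ be the tensor grid with $n$ Chebyshev nodes on each axis, so that $M=n^d$. Let $B\in\mathbb R^{N\times M}$ map values on $Z$ to the values of their polynomial interpolant at $X$. By the classical bound on the Lebesgue constant, the rows of $B$ have $\ell^1$ norm at most $C(\log n)^d$. Define

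$$\mathbf e=F(X)-Bu,\qquad t=\mathbb E_\pi|\mathbf e|^2.$$

The quantity $t$ plays the role of the trace error in Burt et al. [2019].

**Lemma 4.** *If $n=\lceil C_2(\log N)^{(m+1)/2}\rceil$ with $C_2$ large enough, then $t\le N^{-10}$ for all large $N$.*

*Proof.* Independently of the layers, draw $\omega_m\sim\mathcal N(0,I)$. Then, for $\ell=m,\dots,1$, draw

$$J_\ell\sim\mathrm{Poisson}(v_\ell|\omega_\ell|^2),\qquad \omega_{\ell-1}\sim\mathcal N(A_\ell^\top\omega_\ell,\,J_\ell I).$$

Put $\delta_\ell=h_\ell(x)-h_\ell(x')$. Given $(\omega_\ell,\delta_{\ell-1})$, both $e^{i\omega_\ell\cdot\delta_\ell}$ and $e^{i\omega_{\ell-1}\cdot\delta_{\ell-1}}$ have mean

$$\exp\Big(i\omega_\ell\cdot A_\ell\delta_{\ell-1}-v_\ell|\omega_\ell|^2\big(1-e^{-|\delta_{\ell-1}|^2/2}\big)\Big).$$

Therefore $\mathbb EF(x)F(x')=v\,\mathbb Ee^{i\omega_0\cdot(x-x')}$. It follows that $\mathbb E\mathbf e_i^2$ is $v$ times the mean squared error of interpolating $x\mapsto e^{i\omega_0\cdot x}$ at $x_i$.

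Gaussian and Poisson tail bounds show that, except with probability $N^{-12}$,

$$|\omega_m|^2\le C\log N,\qquad |\omega_{\ell-1}|^2\le C\log N\,(|\omega_\ell|^2+\log N)\quad\text{for all }\ell.$$

In that case $|\omega_0|^2\le C(\log N)^{m+1}$. The interpolation error along one axis is then at most $4(b|\omega_0|/2)^n/n!\le4\cdot2^{-n}$. The exponential is a product over the axes, so the total error is at most $C2^{-n}$. On the exceptional event the error is at most $C(\log n)^d$. Summing over $i$ proves the claim. ∎

### 4.2 The variational distribution

Let $K_U$ be the $M\times M$ matrix $vk(u_m,u_m)$, and define

$$\tilde p(\mathbf y\mid U)=\mathcal N(\mathbf y;0,BK_UB^\top+\sigma^2I).$$

We take $q(U,u)$ to be the law of the output of the following procedure.

1. Draw $U^1,\dots,U^S$ independently from the prior.
2. Select $U$ among them with probability proportional to $\tilde p(\mathbf y\mid U^s)$.
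3. Draw $u$ from the Gaussian distribution proportional to $\mathcal N(u;0,K_U)\,\mathcal N(\mathbf y;Bu,\sigma^2I)$.

This law averages over the candidates in step 1, so $Q=q(U,u)\,\pi(\cdot\mid U,u)$ is a deterministic function of the data. Write $\hat p=S^{-1}\sum_s\tilde p(\mathbf y\mid U^s)$.

### 4.3 An a priori bound on the KL divergence

**Theorem 3.** *Suppose $W_\ell\ge2d+1$ for $1\le\ell\le m$. Take $n$ as in Lemma 4, so that $M=O\big((\log N)^{d(m+1)/2}\big)$, and take $S=\lceil e^{\sqrt{\log N}}\rceil$. There is $c>0$ such that the following holds for every $\delta\in(0,1)$, all $N\ge N_0(\delta)$ and all inputs in $\mathcal X$. If $\mathbf y$ is drawn from the model, then with probability at least $1-\delta$,*

$$\mathrm{KL}(Q\,\|\,\hat P)\le\frac1{\delta(\log N)^c}.$$

*Proof.* Step 3 is an exact conjugate update, with evidence $\tilde p(\mathbf y\mid U)$. Combining (1) and (2) gives

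$$\mathrm{KL}(Q\|\hat P)\le\frac{\mathbb E_Q\big[2|\mathbf y-Bu|\,|\mathbf e|+|\mathbf e|^2\big]}{2\sigma^2}-\mathbb E\log\frac{\hat p}{p(\mathbf y)},\tag{5}$$

where the last expectation is over the candidates. We may assume $|\mathbf y|\le N$, which fails with probability $O(1/N)$.

*The first term.* Given the hidden layers, $Q$ is a Gaussian update of the prior of $g$. Such an update does not increase variances. By Cauchy–Schwarz, it moves the mean of a linear functional by at most $|\mathbf y|/\sigma$ prior standard deviations. By (2), the law of the hidden layers under $Q$ has density at most $S$ with respect to the prior. Hence

$$\mathbb E_Q|\mathbf e|^2\le St\,(1+|\mathbf y|^2/\sigma^2)\le CN^{-7}.$$

The same update gives $\mathbb E_Q|\mathbf y-Bu|^2\le|\mathbf y|^2+N\sigma^2$. So the first term in (5) is $O(N^{-2})$.

*The second term.* Apply Theorem 1 with $\lambda=(\log N)^{c_0}$, taking $c_0$ so small that its bound $T=e^{\lambda^C}$ on $r$ is at most $\exp((\log N)^{1/3})$. Put $\tilde r=\tilde p(\mathbf y\mid U)/p(\mathbf y)$ and

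$$\varepsilon(\mathbf y)=\mathbb E_\pi\big[r\,\mathbf 1\{r>T\}\big]+\mathbb E_\pi|r-\tilde r|.$$

Averaged over $\mathbf y$, the first summand is the failure probability in Theorem 1. By convexity, the average of the second is at most the mean $L^1$ distance between $\mathcal N(F(X),\sigma^2I)$ and $\mathcal N(Bu,\sigma^2I)$, which is at most $\sqrt t/\sigma$. Thus $\mathbb E\varepsilon\le C/\lambda$. By Markov's inequality, $\varepsilon\le C/(\delta\lambda)$ with probability at least $1-\delta/2$.

Since $\mathbb E_\pi r=1$, we have $\mathbb E_\pi\min(\tilde r,T)\ge1-\varepsilon$. Hoeffding's inequality for the truncated weights gives

$$\mathbb P\Big(\frac{\hat p}{p(\mathbf y)}<1-\varepsilon-\frac1\lambda\ \Big|\ \mathbf y\Big)\le\exp\Big(-\frac{2S}{\lambda^2T^2}\Big)\le N^{-4}.\tag{6}$$

For the event in (6) we use a deterministic bound. Because $p(\mathbf y)\le(2\pi\sigma^2)^{-N/2}$, every $U$ satisfies

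$$\log\tilde r\ge-\frac{|\mathbf y|^2+\operatorname{tr}(BK_UB^\top)}{2\sigma^2}\ge-N^3.$$

The second term in (5) is therefore at most $-\log(1-\varepsilon-1/\lambda)+1/N\le C/(\delta\lambda)$. Any $c<c_0$ gives the theorem. ∎

## 5 Consequences of Theorems 1–3

### 5.1 Computational complexity

We count exact arithmetic operations, kernel evaluations and scalar random draws. The data enter only through $B^\top B$, $B^\top\mathbf y$ and $|\mathbf y|^2$, which take $O(NM^2)$ operations to form. Drawing and weighting one candidate then takes $O(M^3)$ operations, by the Woodbury identity. So does step 3.

**Corollary 1.** *Under the assumptions of Theorem 3, after one pass over the data costing $O\big(N(\log N)^{d(m+1)}\big)$, each independent draw from $q$ costs $N^{o(1)}$.*

With one hidden layer, the total is $O(N\log^{2d}N)$, the cost of a shallow sparse GP with $O(\log^dN)$ inducing points. If only convergence is required, the same proof with $\lambda=\log\log N$ allows $S=\exp((\log\log N)^C)$.

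The width condition is also necessary for this procedure. By (2) and Markov's inequality, $Q(r\ge N^c)\le SN^{-c}\to0$. In the setting of Theorem 2, the expected posterior probability of this event stays bounded away from zero.

### 5.2 Marginal likelihood and predictions

**Corollary 2.** *Under the assumptions of Theorem 3, $\log\hat p-\log p(\mathbf y)\to0$ in probability.*

*Proof.* Given $\mathbf y$, the nonnegative variable $\hat p/p(\mathbf y)$ has mean at most $1+\varepsilon$. Together with (6), this bounds its mean distance from $1$ by $3\varepsilon+2/\lambda+2N^{-4}$. ∎

By Pinsker's inequality, Theorem 3 also controls all posterior probabilities simultaneously. This includes joint credible sets for predictions and for the hidden representations.

### 5.3 Factorised approximations

The dependence between layers in $Q$ is essential, as Ustyuzhaninov et al. [2020] argued. Theorem 1 gives a short proof, which appears in Appendix D.

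**Corollary 3.** *Suppose all hidden widths are at least $2d+1$, the inputs are i.i.d. with a density bounded below on $\mathcal X$, and $\mathbf y$ is drawn from the model. Then $\inf_{Q'}\mathrm{KL}(Q'\|\hat P)\to\infty$ in probability, where the infimum is over all $Q'$ that make $g$ independent of the hidden layers.*

This covers the family of Salimbeni & Deisenroth [2017], with any number of inducing points. It concerns the joint posterior and the gap in the evidence lower bound. It does not say that their predictions are poor.

## 6 Related work

The question we study, and the device of averaging over outputs from the prior, come from Burt et al. [2019; 2020]. Later results for a single layer include contraction rates [Nieman et al., 2022] and bounds for inducing variables chosen after seeing the outputs [Xun, 2026].

Theory for deep GPs has addressed the limits of large depth [Dunlop et al., 2018] and large width [Pleiss & Cunningham, 2021], and contraction of the exact posterior [Finocchio & Schmidt-Hieber, 2023]. These results do not bound the cost of inference. In our setting the width and depth stay fixed while $N$ grows.

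The components of our procedure are familiar. Havasi et al. [2018] use non-Gaussian distributions over inducing variables. Salimbeni et al. [2019] apply importance weighting to per-observation latent variables in deep GPs. Sauer et al. [2023] integrate out the output layer, and Wilson & Nickisch [2015] interpolate from a grid. Chatterjee & Diaconis [2018] relate the sample size of importance sampling to the log density ratio. Bounding information through a covering is also standard [Yang & Barron, 1999]. What is new is that so coarse a covering suffices.

Lemma 1 is a quantitative complex version of the dimension count of Whitney [1936], related to random projections of manifolds [Baraniuk & Wakin, 2009]. The local calculation in Lemma 2 follows the peak function and Bergman kernel methods of Tian [1990] and Berman et al. [2008], and uses the diastasis of Calabi [1953]. Two-point recursions like the one in Lemma 4 appear in Dunlop et al. [2018] and Lu et al. [2020].

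## 7 Conclusion

For SE kernels and hidden widths above $2d$, the posterior of a deep GP of any fixed depth can be approximated to vanishing KL divergence in nearly linear time. The same width threshold decides whether the information in the hidden layers is polynomial in $\log\log N$ or can reach order $\log N$.

The results are asymptotic and assume outputs drawn from the model. We have not tracked how the constants depend on the architecture, and we do not claim that sampling from the prior is competitive at practical sample sizes. Whether narrow layers or kernels of finite smoothness admit polynomial-time inference by another method remains open.

## A Proof of Lemma 1

### A.1 A net argument

The coefficients $\xi_a$ are real. A complex linear functional of a layer can therefore have one real degree of freedom per coordinate instead of two. The next lemma allows for this.

**Lemma 5.** *Let $p<W$. Let $\Theta\subset\mathbb C^p$ lie in a ball of radius $\lambda^C$ about $0$, and let $\mathcal R$ be a union of at most two real subspaces of real dimension $p$. Let*

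$$Y(\theta)=\mu(\theta)+\sum_a\xi_a\Lambda_a(\theta)\in\mathbb C^W,$$

*with $\mu$ and $\Lambda$ deterministic. Suppose that on $\Theta$,*

$$\|\Lambda\|\gtrsim1,\qquad \min_{|\gamma|=1}\|\Lambda-\gamma\bar\Lambda\|\gtrsim\operatorname{dist}(\theta,\mathcal R),\tag{7}$$

*and that $Y$ is $\lambda^C$-Lipschitz on an event $\mathcal E$. Then, outside an event of probability $1/\lambda$, $\mathcal E$ implies $\inf_\Theta|Y|\gtrsim1$.*

*Proof.* The coordinates of $Y(\theta)$ are independent planar Gaussians. Their larger principal standard deviation is at least $\|\Lambda\|/\sqrt2$. The smaller equals $\frac12\min_\gamma\|\Lambda-\gamma\bar\Lambda\|$.

Take a maximal $\eta$-separated subset of $\Theta$. If $\mathcal E$ holds and $\inf|Y|\le\eta$, then $|Y|\lesssim\eta$ at one of its points. Group the points by their distance to $\mathcal R$, using the ranges $[0,\eta]$ and $(2^{j-1}\eta,2^j\eta]$ for $j\ge1$. By comparing volumes, group $j\ge0$ has $\lesssim2^{jp}\eta^{-p}$ points. At each of them, $|Y|\lesssim\eta$ has probability $\lesssim\eta^W2^{-jW}$.

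The union bound gives a total probability $\lesssim\eta^{W-p}\le\eta$. No implied constant depends on $\eta$, so we may take $\eta$ to be a sufficiently large negative power of $\lambda$. ∎

We verify (7) with test functions. For $w\in\mathbb C^D$ and a polynomial $P$, expand

$$P(x-w)\exp\big(\langle x,w\rangle-|w|^2/2-x\cdot x/2\big)=\sum_ac_a\phi_a(x).\tag{8}$$

The monomials $x^a/\sqrt{a!}$ are orthonormal for the weight $\pi^{-D}e^{-|x|^2}$ on $\mathbb C^D$. A translation therefore shows that $\sum|c_a|^2=\pi^{-D}\int|P|^2e^{-|x|^2}$. This is $\lesssim1$ if $P$ has degree at most three and coefficients $\lesssim1$. At $x=w$, the exponential in (8) has modulus $G(w)$.

### A.2 Induction over the layers

Define $\Omega_\ell=\{z\in\Omega_{\ell-1}:|\operatorname{Im}h_\ell(z)|<\lambda\}$. These sets are open, contain $\mathcal X$, and are invariant under conjugation. The induction hypothesis on $H=h_{\ell-1}$ is

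$$|H|\lesssim1\text{ within distance }\lambda^{-C}\text{ of }\Omega_{\ell-1},\qquad |H(z)-H(\zeta)|\gtrsim|z-\zeta|\text{ on }\Omega_{\ell-1}.\tag{9}$$

It holds for $\ell=1$. It implies that $H$ and $H'$ are $\lambda^C$-Lipschitz on $\Omega_{\ell-1}$: use Cauchy's estimate for nearby points and boundedness for the others. Since $H(\bar z)=\overline{H(z)}$, it also gives

$$|\operatorname{Im}z|\lesssim|\operatorname{Im}H(z)|\lesssim|\operatorname{Im}z|.$$

Condition on the earlier layers. We show that, with probability $1-C/\lambda$, the event $\mathcal E_\ell$ holds and all $z,\zeta\in\Omega_{\ell-1}$ satisfy

$$|h_\ell(z')|\lesssim G(H(z))\quad\text{for }|z'-z|\le\lambda^{-C},\tag{10}$$

$$|h_\ell(z)-h_\ell(\zeta)|\gtrsim G(H(z))\,|z-\zeta|.\tag{11}$$

For (10), shrink the radius until $|H(z')-H(z)|\le1/\lambda$, and apply (4). For (11) we use Lemma 5 twice, suppressing the constant $\sqrt{v_\ell}$. On $\mathcal E_\ell$, the functions $f_\ell/G$ and $f_\ell'/G$ are $\lambda^C$-Lipschitz on any ball $|w|\lesssim1$, by (4).

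**Nearby points.** Fix an index $j\le d$. Let $\theta=(z,\alpha)$, where $z\in\Omega_{\ell-1}$ and $\alpha\in\mathbb C^d$ has $\alpha_j=1$ and $\max_i|\alpha_i|=1$. Thus $p=2d-1$. Set

$$w=H(z),\qquad\beta=H'(z)\alpha,\qquad Y=\frac{f_\ell'(w)\beta}{G(w)},\qquad\Lambda=\frac{\partial_\beta\Phi(w)}{G(w)},\qquad\mathcal R=\mathbb R^{2d-1}.$$

Then $Y$ is $\lambda^C$-Lipschitz on $\mathcal E_\ell$, and $|\beta|\gtrsim1$ by (9). Testing with $P(x)=\langle x,\beta\rangle/|\beta|$ gives $\|\Lambda\|\gtrsim1$. For the second part of (7), fix a small constant $c_*$.

Suppose first that $|\operatorname{Im}w|\ge c_*$. Multiply the test function by the square of an affine function that equals $1$ at $w$, vanishes at $\bar w$ and has bounded gradient. The product is annihilated by $\bar\Lambda$. Hence $\|\Lambda-\gamma\bar\Lambda\|\gtrsim1$, which suffices.

Suppose next that $|\operatorname{Im}w|<c_*$. Inner products of features are invariant under real translations, so we may compute at $w=i\upsilon$ with $\upsilon$ real. Taylor expansion gives

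$$G(w)(\Lambda-\gamma\bar\Lambda)=\partial_{\beta-\gamma\bar\beta}\Phi(0)+i\,\partial_\upsilon\partial_{\beta+\gamma\bar\beta}\Phi(0)+O(|\beta||\upsilon|^2).$$

The first two terms are orthogonal, by parity. The first has norm $|\beta-\gamma\bar\beta|$, and the second has norm at least $|\upsilon||\beta+\gamma\bar\beta|$. For small $c_*$, the parallelogram law gives

$$\|\Lambda-\gamma\bar\Lambda\|\ge c\big(|\beta-\gamma\bar\beta|+|\beta||\upsilon|\big).$$

Now $|\operatorname{Im}z|\lesssim|\upsilon|$, and

$$\beta-\gamma\bar\beta=H'(z)(\alpha-\gamma\bar\alpha)+\gamma\big(H'(z)-H'(\bar z)\big)\bar\alpha.$$

So $|\alpha-\gamma\bar\alpha|\lesssim|\beta-\gamma\bar\beta|+|\upsilon|$. Because $\alpha_j=1$, we have $|1-\gamma|\le|\alpha-\gamma\bar\alpha|$, and hence $|\operatorname{Im}\alpha|\le C|\alpha-\gamma\bar\alpha|$. This proves (7).

Lemma 5, applied for each $j$, gives $|h_\ell'(z)\alpha|\gtrsim G(H(z))|\alpha|$ for all $\alpha\in\mathbb C^d$. By (10) and Cauchy's estimate, the second derivatives of $h_\ell$ near $z$ are $\lesssim G(H(z))$. Thus (11) holds whenever $|z-\zeta|\le\rho_0$, for some $\rho_0=\lambda^{-C}$.

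**Distant points.** Let $\theta=(z,\zeta)$ with $|z-\zeta|\ge\rho_0$, and put $w=H(z)$ and $w'=H(\zeta)$. It suffices to treat pairs with $|\operatorname{Im}w'|\le|\operatorname{Im}w|$. Here $p=2d$. Set

$$Y=\frac{f_\ell(w)-f_\ell(w')}{G(w)},\qquad\Lambda=\frac{\Phi(w)-\Phi(w')}{G(w)},\qquad\mathcal R=\mathbb R^{2d}\cup\{\zeta=\bar z\}.$$

On these pairs, $G(w')/G(w)$ is the exponential of a nonpositive $\lambda^C$-Lipschitz function. So $Y$ is $\lambda^C$-Lipschitz on $\mathcal E_\ell$.

For $a\ne w$, the affine function $x\mapsto\langle x-a,w-a\rangle/|w-a|$ vanishes at $a$ and equals $|w-a|$ at $w$. Testing with $a=w'$ gives $\|\Lambda\|\gtrsim|w-w'|\gtrsim1$. Testing with the product over $a=w',\bar w,\bar w'$ gives

$$\|\Lambda-\gamma\bar\Lambda\|\gtrsim|w-w'|\,|w-\bar w|\,|w-\bar w'|,$$

which is trivial if a factor vanishes. The last two factors sum to at least $|w-w'|\gtrsim1$. The right side is therefore

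$$\gtrsim\min\big(|w-\bar w|,\ |w-\bar w'|\big)\gtrsim\min\big(|\operatorname{Im}z|+|\operatorname{Im}\zeta|,\ |z-\bar\zeta|\big)\ge\operatorname{dist}(\theta,\mathcal R).$$

Since $W_\ell>2d$, Lemma 5 applies. As $|z-\zeta|\lesssim1$, this proves (11).

**Closing the induction.** Taking $\zeta=\bar z$ in (11) gives $|\operatorname{Im}h_\ell(z)|\gtrsim G(H(z))\,|\operatorname{Im}H(z)|$. Since $G(H(z))\le e$ when $|\operatorname{Im}H(z)|\le1$, it follows that

$$G(h_{\ell-1}(z))\lesssim1+|\operatorname{Im}h_\ell(z)|\qquad\text{on }\Omega_{\ell-1}.\tag{12}$$

On $\Omega_\ell$ the right side is $\lesssim1$. So (10) and (11) give (9) for the next layer.

Finally, take $\Omega=\Omega_{m-1}$. Part (a) follows from (9) and (10), since $G=1$ at real points. Parts (b) and (c) follow from (10)–(12) with $\ell=m$. Under the assumptions of (d), (12) gives $|\operatorname{Im}h_\ell(z)|^2\le4\lambda$ for every $\ell<m$. For $\rho$ a small enough power of $\lambda$, each such $h_\ell$ varies by at most one on the ball of radius $\rho$ about $z$. That ball therefore lies in $\Omega$. ∎

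## B Proof of Lemma 2

All $o(1)$ terms in this appendix are uniform as $\lambda\to\infty$. Put $J=\lfloor R^2/2\rfloor$ and

$$D_j=\{z\in\Omega:|h(z)|<R^3-jR\},\qquad0\le j\le J.$$

These open sets decrease, and all of them contain $\mathcal X$.

### B.1 A holomorphic cutoff

Let $\vartheta(z)=\exp(-z\cdot z/\lambda^4)$ and $\chi=1-(1-\vartheta)^J$. On $\Omega_0$ we have $|\arg\vartheta|\le1/2$ and $|\vartheta|\le e^{1/\lambda^2}$, so $|1-\vartheta|\le1$. Therefore $|\chi|\le\min(2,J|\vartheta|)$. Also $|\vartheta|\le2e^{-\lambda^2/64}$ when $|\operatorname{Re}z|\ge\lambda^3/8$. Hence

$$|\chi|\le2\text{ on }\Omega_0,\qquad\chi=o(1)\text{ on }\Omega_0\cap\{|\operatorname{Re}z|\ge\lambda^3/8\},\qquad|1-\chi|\le2^{-J}\text{ on }\mathcal X.\tag{13}$$

### B.2 A kernel that separates points at every scale

Define

$$\kappa(w,w')=e^{\langle w,w'\rangle/R^2}\prod_{i=0}^{\lceil5\lambda\rceil}\big(1+4^{-i}\langle w,w'\rangle\big),\qquad\psi(z)=\log\kappa(h(z),h(z))\ge0,$$

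$$\Delta(z,\zeta)=\psi(z)+\psi(\zeta)-\log|\kappa(h(z),h(\zeta))|^2,\qquad\mu(z)=1+\frac{1+|h(z)|}R.$$

The kernel $\kappa$ is positive definite, and $\log\kappa(w,w)\le C\lambda^2$ for $|w|\le R$.

**A global lower bound.** Let $z,\zeta\in D_0$, $w=h(z)$ and $w'=h(\zeta)$. The exponential factor of $\kappa$ contributes $|w-w'|^2/R^2$ to $\Delta$. With $a=2^{-i}w$ and $a'=2^{-i}w'$, factor $i$ contributes

$$-\log\frac{|1+\langle a,a'\rangle|^2}{(1+|a|^2)(1+|a'|^2)}\ \ge\ \frac{|a-a'|^2}{(1+|a|^2)(1+|a'|^2)}.$$

Keep the exponential factor and the first $i$ with $2^i\ge1+\max(|w|,|w'|)$. Lemma 1(c), used at both points, gives

$$\Delta(z,\zeta)\gtrsim\mu(z)^2|z-\zeta|^2.\tag{14}$$

**A local expansion.** Fix $z\in D_0$. Write $\zeta=z+s/\mu(z)$ and $w_s=h(\zeta)$. By Lemma 1(b) and Cauchy's estimate, there is $\rho_2=\lambda^{-C}\le\rho$ such that

$$|w_s-w_0|\le\tfrac1{100}\min(1+|w_0|,\,R)\qquad\text{for }|s|\le\rho_2.\tag{15}$$

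For $|s|,|s'|\le\rho_2$, each polynomial factor of $\kappa(w_s,w_{s'})$ is then within relative distance $1/2$ of its value at $s=s'=0$. So

$$\Psi(s,s')=\log\frac{\kappa(w_s,w_{s'})\,\kappa(w_0,w_0)}{\kappa(w_s,w_0)\,\kappa(w_0,w_{s'})}$$

can be defined factor by factor. The exponential factor contributes $\langle w_s-w_0,w_{s'}-w_0\rangle/R^2$, and hence $|\Psi|\le C\lambda$.

The function $\Psi$ is holomorphic in $(s,\bar s')$ and vanishes when either argument is zero. Moreover $\Psi(s,s)=\Delta(z,\zeta)$, which differs from $\psi(\zeta)$ by a pluriharmonic function. Let $\omega=\det[\partial_i\bar\partial_j\psi]$. Cauchy's estimates give a Hermitian form $\mathsf H$ such that, for $|s|\le\rho_2/2$,

$$\Delta(z,\zeta)=\mathsf H(s)+O(\lambda^C|s|^3),\qquad\omega(\zeta)=\mu(z)^{2d}\det\mathsf H\,\big(1+O(\lambda^C|s|)\big).\tag{16}$$

Here $|s|^2\lesssim\mathsf H(s)\lesssim|s|^2$, the lower bound coming from (14). In particular, $0<\omega\le R^C$ on $D_0$.

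### B.3 One approximation step

Let $\nu$ be an integer of the size of a large power of $\lambda$. For $\varphi$ holomorphic on $D_j$, define $\|\varphi\|_j=\sup_{D_j}|\varphi|e^{-\nu\psi/2}$ and

$$\mathcal T_j\varphi(w)=\Big(\frac\nu\pi\Big)^d\int_{D_j}\kappa(w,h(\zeta))^\nu\,\chi(\zeta)\varphi(\zeta)\,e^{-\nu\psi(\zeta)}\,\omega(\zeta)\,d\zeta,$$

where $d\zeta$ is Lebesgue measure on $\mathbb C^d$. This is an entire function of $w$. Since $|\kappa(w,w')|^2\le\kappa(w,w)\kappa(w',w')$,

$$\sup_{|w|\le R}|\mathcal T_j\varphi(w)|\le\nu^dR^Ce^{C\nu\lambda^2}\|\varphi\|_j\le e^{\lambda^C}\|\varphi\|_j.\tag{17}$$

We claim that

$$\|\chi\varphi-(\mathcal T_j\varphi)\circ h\|_{j+1}\le\tfrac12\|\varphi\|_j.\tag{18}$$

Assume $\|\varphi\|_j=1$, fix $z\in D_{j+1}$, and consider the integral for $e^{-\nu\psi(z)/2}\,\mathcal T_j\varphi(h(z))$. Its integrand has modulus at most $(\nu/\pi)^d|\chi|e^{-\nu\Delta/2}\omega$. In the coordinate $s$, let $\mathcal B=\{\mathsf H(s)\le\nu^{-4/5}\}$. For $\nu$ large, this ellipsoid lies in $\{|s|\le\rho_2/2\}$.

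By (14), the part of the integral outside $\mathcal B$ is at most $\nu^dR^C\exp(-\nu^{1/5}\lambda^{-C})$. This is $o(1)$ if $\nu$ is a large enough power of $\lambda$.

On $\mathcal B\cap D_j$, put

$$\Xi(s)=\chi(\zeta)\varphi(\zeta)\,e^{\nu\psi(z)/2}\,\kappa(w_s,w_0)^{-\nu}.$$

This function is holomorphic and satisfies $|\Xi|\le|\chi|e^{\nu\Delta/2}$. The integrand equals $(\nu/\pi)^d\,\Xi\,e^{-\nu\Delta}\omega$. By (16), on $\mathcal B$ we have $\nu\Delta=\nu\mathsf H+O(\lambda^C\nu^{-1/5})$ and $\omega\,d\zeta=(1+o(1))\det\mathsf H\,ds$. Since $(\nu/\pi)^d\det\mathsf H\int e^{-\nu\mathsf H/2}\,ds=2^d$, we obtain

$$e^{-\nu\psi(z)/2}\,\mathcal T_j\varphi(h(z))=\Big(\frac\nu\pi\Big)^d\det\mathsf H\int_{\mathcal B\cap D_j}\Xi(s)\,e^{-\nu\mathsf H(s)}\,ds+o(1).\tag{19}$$

If $|\operatorname{Re}z|\le\lambda^3/6$, then Lemma 1(d) and (15) show that $\mathcal B\subset D_j$. Averaging over the rotations $s\mapsto e^{i\theta}s$ replaces $\Xi(s)$ by $\Xi(0)$. The Gaussian mass of $\mathcal B$ tends to one, so the right side of (19) is $\Xi(0)+o(1)$.

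If $|\operatorname{Re}z|>\lambda^3/6$, then $\chi=o(1)$ on $\mathcal B\cap D_j$ by (13). Both $\Xi(0)$ and the right side of (19) are then $o(1)$.

Since $\Xi(0)=\chi(z)\varphi(z)e^{-\nu\psi(z)/2}$, this proves (18).

### B.4 Iteration

Set $\varphi_0=\varphi$ and $\varphi_{j+1}=\chi\varphi_j-(\mathcal T_j\varphi_j)\circ h$. As $\psi\ge0$, (18) gives $\|\varphi_j\|_j\le2^{-j}$. Let $V=\sum_{j<J}\mathcal T_j\varphi_j$. The bound on $V$ follows from (17). Telescoping gives

$$\varphi-V\circ h=\varphi_J+(1-\chi)\sum_{j<J}\varphi_j.$$

On $\mathcal X$ we have $e^{\nu\psi/2}\le e^{\lambda^C}$. By (13), the error there is at most $3\cdot2^{-J}e^{\lambda^C}\le e^{-R^2/4}$. ∎

## C Proof of Lemma 3

Apply Lemma 2 to each coordinate of $\tilde h-h$, after rescaling. For $C_1$ large, this gives an entire map $V:\mathbb C^{W_m}\to\mathbb C^{W_m}$ with

$$\sup_{|w|\le R}|V(w)|\le\eta:=e^{-\lambda^2},\qquad\sup_{\mathcal X}|\tilde h-h-V\circ h|\le e^{-R^2/4}.$$

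Expand the $\ell^2$-valued entire function

$$\Gamma(w)=e^{w\cdot w/2}\big(\Phi(w+V(w))-\Phi(w)\big)=\sum_a\Gamma_a\frac{w^a}{\sqrt{a!}}.$$

By the bound on $\Phi'$ in Section 2.4, $\|\Gamma(w)\|\le C\eta Re^{|w|^2/2}$ for $|w|\le R$. For $|a|\le R^2$, use Cauchy's estimate on the polydisc with radii $\sqrt{a_j}$. With Stirling's formula it gives

$$\|\Gamma_a\|\le C\eta R\prod_j(1+a_j)^{1/4}.$$

Let $\mathsf D$ be the operator on $\ell^2$ whose column $a$ is $\Gamma_a$ for $|a|\le R^2$ and zero otherwise. Then $\|\mathsf D\|_{\mathrm{HS}}\le\eta R^C$.

For $|w|\le R/e$, Cauchy's estimate on the complex line through $w$ bounds the terms of degree above $R^2$ by $C\eta Re^{R^2/2}e^{-R^2}$ in total. Since $|h|\lesssim1$ on $\mathcal X$, it follows that

$$\|\Phi(\tilde h(x))-(I+\mathsf D)\Phi(h(x))\|\le e^{-R^2/5}\qquad(x\in\mathcal X).$$

Let $\mathsf F$ have columns $\sqrt v\,\Phi(h(x_i))$, so that $\Sigma_h=\mathsf F^*\mathsf F+\sigma^2I$. Up to entrywise errors of $Ce^{-R^2/5}$,

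$$\Sigma_{\tilde h}-\Sigma_h=\mathsf F^*(\mathsf D+\mathsf D^*+\mathsf D^*\mathsf D)\mathsf F.$$

Because $\|\mathsf F\Sigma_h^{-1/2}\|\le1$ and $N\le e^R$,

$$\big\|\Sigma_h^{-1/2}\Sigma_{\tilde h}\Sigma_h^{-1/2}-I\big\|_{\mathrm{HS}}\le3\eta R^C+CNe^{-R^2/5}\le1/R.$$

If the matrix on the left has eigenvalues $s_i$, the KL divergence between the two Gaussians is $\frac12\sum_i(s_i-\log(1+s_i))\le R^{-2}$. Pinsker's inequality completes the proof. ∎

## D Proofs of Theorem 2 and Corollary 3

We use two elementary facts. Put $\tau=N^{-1/(5d)}$.

*Local averaging.* Let $\hat F(x)$ be the mean of the $y_i$ with $|x_i-x|\le N^{-1/(2d)}$, or zero if there are none. Let $x\in\mathcal X$ be random, with $x$ and the layers jointly independent of the inputs and the noise. Then

$$\mathbb P\big(|\hat F(x)-F(x)|>\tau\big)=O(1/N).\tag{20}$$

Indeed, outside an event of that probability, at least $c\sqrt N$ points enter the average, the averaged noise is at most $N^{-1/4}\log N$, and $F$ is $(\log N)^C$-Lipschitz on $\mathcal X$. The last claim follows from (4), applied to all layers including $g$, with $\lambda=\log N$.

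*Separation.* Suppose two inputs to a layer are at distance $\Delta$. The first coordinates of their outputs differ by a Gaussian with standard deviation at least $c\min(\Delta,1)$. Hence

$$\mathbb P\big(\text{output distance}\le s\min(\Delta,1)\big)\le Cs.\tag{21}$$

### D.1 Theorem 2

Let $\ell$ be the first hidden layer with $W_\ell\le2d$. Consider deterministic layers $f_1,\dots,f_{\ell-1}$ that preserve the first $d$ coordinates. Choose a polynomial $f_\ell$ so that $(x,x')\mapsto h_\ell(x)-h_\ell(x')$ vanishes at a pair of distinct interior points and has surjective derivative there. This is possible because $W_\ell\le2d$.

Such a zero persists under small $C^1$ perturbations. The prior has full support in $C^1$ on compact balls, because the $\phi_a$ have dense span there. So there are $p_0,\Delta_0>0$ such that, with probability at least $p_0$,

$$h(x)=h(x')\quad\text{for some }x,x'\in\mathcal X\text{ with }|x-x'|\ge\Delta_0.$$

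When such pairs exist, choose the lexicographically first one. Let $\mathcal A$ be the set of $(h,X,\mathbf y)$ for which the pair exists and $|\hat F(x)-\hat F(x')|\le2\tau$. Under the model, $F(x)=F(x')$. By (20), $\mathcal A$ has probability at least $p_0-o(1)$.

Now replace $h$ by an independent copy, keeping the data. The pair is then independent of $F$. By (20), outside an event of probability $O(1/N)$, $\mathcal A$ requires $|F(x)-F(x')|\le4\tau$. Applying (21) to the $m+1$ layers bounds this probability by $C\tau^{1/(m+1)}$.

The density of the first law with respect to the second is $r$. Under the model, therefore,

$$\mathbb P(\mathcal A,\ r\le N^c)\le CN^c\,\tau^{1/(m+1)}\to0$$

for small $c$. Hence $\liminf\mathbb P(r>N^c)\ge p_0$. ∎

### D.2 Corollary 3

Let $\hat P_h$ and $\hat P_g$ be the posterior marginals of the hidden layers and of the output layer. Put

$$\mathcal F=\{|g(h(0))-\hat F(0)|\le\tau\}.$$

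By (20), $\hat P(\mathcal F)\to1$ in probability.

Apply Theorem 1 with $\lambda=\log\log N$, so that its bound on $r$ is $T=N^{o(1)}$. Let $\tilde h$ be an independent draw from the prior. Then

$$\mathbb E\,(\hat P_h\otimes\hat P_g)(\mathcal F)\le C/\lambda+T\,\mathbb P\big(|g(\tilde h(0))-\hat F(0)|\le\tau\big).$$

The vector $\tilde h(0)-h(0)$ has a bounded density and is independent of $g$. By (20) and (21), the last probability is $O(\sqrt\tau)$. So there is a sequence $\epsilon\to0$ such that, with probability tending to one,

$$\hat P(\mathcal F)\ge1-\epsilon,\qquad(\hat P_h\otimes\hat P_g)(\mathcal F)\le\epsilon^3.$$

Take any $Q'=Q_h\otimes Q_g$ with finite KL divergence from $\hat P$. Let $\mathcal F'$ be the part of $\mathcal F$ on which both $dQ_h/d\hat P_h$ and $dQ_g/d\hat P_g$ are at most $1/\epsilon$. Markov's inequality gives $\hat P(\mathcal F')\ge1-3\epsilon$, whereas $Q'(\mathcal F')\le\epsilon$. The data processing inequality for this event gives

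$$\mathrm{KL}(Q'\|\hat P)\ge(1-\epsilon)\log\frac1{3\epsilon}-\log2,$$

which tends to infinity uniformly in $Q'$. ∎
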